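\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Low-Rank Correlation Clustering without Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation clustering asks for the partition of a dataset that best respects signed pairwise similarity scores. The problem is NP-hard, but Veldt, Wirth, and Gleich showed that $O(n^{d^2})$ time suffices when the $n\times n$ score matrix is positive semidefinite of fixed rank $d$. Their proof calls on Onn and Schulman's theory of the signing zonotope, and through it on algorithms for enumerating zonotope vertices. We give a short, self-contained proof of the same bound using elementary linear algebra. We show that an optimal clustering can be read off from any solution to one of $O(n^{d^2-1})$ explicit linear systems of constant size. The argument covers every input, with no general position assumption and no perturbation.
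\end{abstract}

\section{Introduction}

In correlation clustering, each pair of objects carries a score that is positive if the two should be grouped and negative if they should be kept apart. The task is to find a partition, with any number of parts, that agrees with these scores as well as possible. This is NP-hard in general~\cite{bbc}, which makes it natural to look for structured inputs that can be solved exactly.

The main theorem of Veldt, Wirth, and Gleich~\cite{vwg} supplies such a class: positive semidefinite score matrices of fixed rank $d$ can be handled in $O(n^{d^2})$ time. They reduce the problem to partitioning $n$ vectors in $\R^d$ into $d+1$ groups, and then apply the vector partition algorithm of Onn and Schulman~\cite{os}. Most of the work lies in this second step. One must build a zonotope in dimension $d^2$, show that its vertices encode partitions including an optimal one, bound the number of vertices, and list them efficiently even though the generators are degenerate.

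\textbf{Our Contributions}:
We prove the same theorem without this step and without appeal to any outside result. In an optimal clustering, each vector prefers its own cluster to every other by a positive margin that is known in advance. These preferences are linear inequalities, and after a rescaling they involve only $d^2-1$ free variables. We can therefore satisfy all of them by guessing at most $d^2-1$ to impose as equations. Since the margins are positive, the solution assigns every vector to its cluster without a tie. The resulting algorithm, \alg{MarginCC}, is a single loop around Gaussian elimination. We do not revisit the separate hardness result in~\cite{vwg} for matrices with a negative eigenvalue.

\section{Problem Statement}

An instance consists of nonnegative weights $w_{ij}^+$ and $w_{ij}^-$ for each pair among $n$ nodes. A clustering gives each node $i$ a label $c(i)$. It earns $w_{ij}^+$ when $c(i)=c(j)$ and $w_{ij}^-$ otherwise. Setting $A_{ij}=w_{ij}^+-w_{ij}^-$ for $i\ne j$, the total to be maximized is, up to an additive constant,
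\begin{equation}
\label{eq:cc}
\sum_{i<j\,:\;c(i)=c(j)} A_{ij}\,.
\end{equation}
In the rank-$d$ positive semidefinite problem (PSD-CC), we have $A=VV^T$ for a matrix $V$ with rows $v_1,\dots,v_n\in\R^d$. As in~\cite{vwg}, we work with these vectors, treat $d\geq 1$ as a constant, and count arithmetic operations and comparisons. A node with $v_i=0$ can be placed anywhere without affecting~\eqref{eq:cc}, so we discard such nodes and assume that every $v_i$ is nonzero.

Following~\cite{vwg}, call $S_a=\sum_{i:\,c(i)=a}v_i$ the \emph{sum point} of cluster $a$; it is zero if the cluster is empty. Expanding the squares gives
\begin{equation}
\label{eq:F}
F(c):=\sum_a\norm{S_a}^2=\sum_{i=1}^n A_{ii}+2\sum_{i<j\,:\;c(i)=c(j)}A_{ij}\,.
\end{equation}
Thus PSD-CC is the problem of maximizing $F$ over clusterings with any number of clusters.

\section{Theoretical Results}

We first record what optimality says about the sum points. We then replace the sum points, which depend on the unknown clustering, by vectors that we can find by solving a few equations.

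\subsection{Margins in an Optimal Clustering}

Both exchanges used in the next proof appear in~\cite[Section 3.1]{vwg}. The difference is that we keep the term $\norm{v_i}^2$ in the conclusion.

\begin{theorem}
\label{thm:margin}
There is an optimal clustering $c$ with labels in $\{0,1,\dots,d\}$ and $c(1)=1$ whose sum points satisfy
\begin{equation}
\label{eq:margin}
v_i^T(S_{c(i)}-S_b)\geq\norm{v_i}^2\qquad\text{for all $i$ and all $b\in\{0,\dots,d\}\setminus\{c(i)\}$.}
\end{equation}
\end{theorem}

\begin{proof}
Let $c$ be an optimal clustering with as few nonempty clusters as possible.

\medskip\noindent\textbf{Step 1: Merging two clusters.}
Merging distinct nonempty clusters $a$ and $b$ changes $F$ by $2S_a^TS_b$, so our choice of $c$ forces $S_a^TS_b<0$. Suppose there are at least $d+2$ nonempty clusters. Then their sum points are affinely dependent: $\sum_a\lambda_aS_a=0$ and $\sum_a\lambda_a=0$ for some $\lambda\neq0$, which must have entries of both signs. The vector $z=\sum_{\lambda_a>0}\lambda_aS_a=\sum_{\lambda_b<0}|\lambda_b|S_b$ satisfies
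\[
z^Tz=\sum_{\lambda_a>0}\,\sum_{\lambda_b<0}\lambda_a|\lambda_b|\,S_a^TS_b<0\,,
\]
which is impossible. Hence, allowing empty clusters, we may take the labels to be $0,\dots,d$, with $c(1)=1$.

\medskip\noindent\textbf{Step 2: Moving one node.}
Moving node $i$ from cluster $a=c(i)$ to another cluster $b$, possibly empty, changes $F$ by
\[
\norm{S_a-v_i}^2+\norm{S_b+v_i}^2-\norm{S_a}^2-\norm{S_b}^2
=2\norm{v_i}^2-2v_i^T(S_a-S_b)\,.
\]
By optimality this is at most zero, which is~\eqref{eq:margin}.
\end{proof}

\subsection{Recovering the Clustering from a Few Equations}

Let $R=\sum_{j=1}^n|v_1^Tv_j|$, and define
\[
L=\bigl\{\,Y=(y_0,\dots,y_d)\in(\R^d)^{d+1}\;:\;y_0=0,\ \ v_1^Ty_1=R\,\bigr\}\,.
\]
This affine space depends only on the input, and it has dimension $d^2-1$ because $v_1\neq0$. A \emph{margin equation} is any one of the $nd(d+1)$ linear equations
\[
v_i^T(y_a-y_b)=\norm{v_i}^2\,,\qquad 1\le i\le n,\quad a,b\in\{0,\dots,d\},\quad a\neq b\,.
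\]

\begin{theorem}
\label{thm:few}
Let $c$ be the clustering from Theorem~\ref{thm:margin}. There is a set of at most $d^2-1$ margin equations that has a solution in $L$, and such that every solution $Y\in L$ has the following property: for each node $i$, the label $c(i)$ is the unique $a$ maximizing $v_i^Ty_a$.
\end{theorem}

\begin{proof}
Let $P$ be the set of all $Y\in L$ satisfying
\begin{equation}
\label{eq:P}
v_i^T(y_{c(i)}-y_b)\geq\norm{v_i}^2\qquad\text{for all $i$ and all $b\neq c(i)$.}
\end{equation}
The right-hand sides are positive, so every point of $P$ has the required property. It is enough to find at most $d^2-1$ margin equations whose solution set in $L$ is nonempty and contained in $P$.

\medskip\noindent\textbf{Step 1: Scaling the sum points into $P$.}
Put $r=v_1^T(S_1-S_0)$. We have $r>0$ by~\eqref{eq:margin}, and $r\leq R$ by the triangle inequality, since clusters $0$ and $1$ are disjoint. The vectors
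\[
y_a=\frac{R}{r}\,(S_a-S_0)\,,\qquad a=0,\dots,d,
\]
form a point of $L$. As $R/r\geq1$, inequality~\eqref{eq:margin} implies~\eqref{eq:P}, so $P$ is nonempty.

\medskip\noindent\textbf{Step 2: Making inequalities tight.}
Choose $Y\in P$ at which as many as possible of the inequalities~\eqref{eq:P} hold with equality. These equalities are margin equations. Let $E$ be their solution set in $L$, so that $Y\in E$.

We claim that $E\subseteq P$. Otherwise, take $Y'\in E\setminus P$. Each inequality violated at $Y'$ is strict at $Y$, since those that are tight at $Y$ are tight on all of $E$. Move along the segment from $Y$ to $Y'$, and stop when one of the inequalities violated at $Y'$ first becomes tight. We are still in $P$ and in $E$, and we have gained an equality. This contradicts the choice of $Y$.

Finally, starting from $L$, impose the equations defining $E$ one at a time, skipping any that is implied by the earlier ones. Each equation that we keep lowers the dimension by one, so we reach $E$ using at most $\dim L=d^2-1$ of them.
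\end{proof}

\section{Algorithms}

We do not know which equations Theorem~\ref{thm:few} selects, so Algorithm~\ref{alg:margin} tries every choice, including the empty set.

\begin{algorithm}[h]
\caption{\alg{MarginCC}}
\label{alg:margin}
\begin{algorithmic}
\STATE \textbf{Input:} nonzero vectors $v_1,\dots,v_n\in\R^d$
\STATE Compute $R=\sum_j|v_1^Tv_j|$
\FOR{each set $T$ of at most $d^2-1$ margin equations}
\STATE 1. Find any $Y\in L$ solving $T$; if there is none, go to the next $T$
\STATE 2. Give each node $i$ a label $a$ maximizing $v_i^Ty_a$, breaking ties arbitrarily
\STATE 3. Evaluate $F$ on this clustering, and store it if it is the best so far
\ENDFOR
\STATE \textbf{Output:} the stored clustering
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Veldt, Wirth, and Gleich~\cite{vwg}]
\label{thm:main}
For every fixed $d\geq1$, an optimal solution to rank-$d$ PSD-CC can be computed in $O(n^{d^2})$ time.
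\end{theorem}

\begin{proof}
By Theorem~\ref{thm:few}, some iteration of \alg{MarginCC} produces an optimal clustering, so the output is optimal. There are $O(n)$ margin equations and hence $O(n^{d^2-1})$ iterations. In each one, line~1 is Gaussian elimination on a system of constant size, and lines~2 and~3 take $O(n)$ operations to assign the labels and form the sum points.
\end{proof}

The algorithm is deterministic and stores $O(n)$ numbers. When $d=1$, its only iteration has $T=\varnothing$, $y_0=0$, and $y_1=R/v_1$, and it splits the nodes by sign.

\paragraph{Form of the input}
If we are given $A$ rather than $V$, then $d$ steps of symmetric Gaussian elimination on positive diagonal pivots give $A=UDU^T$, where $D$ is a positive diagonal $d\times d$ matrix. This reads only the diagonal and $d$ columns of $A$, and takes $O(n)$ operations. All of our arguments apply unchanged to the rows of $U$ under the inner product $x^TDy$, so no square roots are needed.

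\section{Related Work}

The theorem proved here, the sum point formulation, and the bound of $d+1$ clusters are due to Veldt, Wirth, and Gleich~\cite{vwg}. For that bound they cite Rankin's result on pairwise obtuse vectors (see~\cite{rankin}), whose standard proof we included in Theorem~\ref{thm:margin}. Our Theorem~\ref{thm:few} takes the place of their appeal to Onn and Schulman~\cite{os}, and of the zonotope enumeration behind it, which rests on the construction of hyperplane arrangements~\cite{eos,ess}. Onn and Schulman's result is more general than what is needed here: it handles any convex function of the $d+1$ sum points with $O(n^{d^2-1})$ operations and oracle queries. We do not claim to improve on it.

More elementary routes were known, but they either lose the exponent or need an extra argument for ties. Guessing a separating hyperplane for each pair of clusters, as in Hwang, Onn, and Rothblum~\cite{hor} and in a sketch in~\cite[Section 3.1]{vwg}, gives an exponent that is at least cubic in $d$. Onn~\cite[Lemma 2.2]{onn} outlines a direct enumeration of zonotope vertices that is fast enough for Theorem~\ref{thm:main}. It assumes generic generators and leaves the remaining inputs to a perturbation argument. For $d\geq2$ the generators $v_i(e_a-e_b)^T$ of the signing zonotope are never generic, because the three that come from one node and three labels are linearly dependent. For related low-rank quadratic problems, Ben-Ameur and Neto~\cite{bn} enumerate the cells of an arrangement recursively, and Stevens et al.~\cite{stevens} enumerate its vertices under a general position assumption and then resolve the ambiguous coordinates. The hyperplanes in these methods mark where a node is indifferent between two labels. A margin equation instead marks where it strictly prefers one of them, which is why we have no ties to resolve.

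The individual tools we use are not new. Inequality~\eqref{eq:margin} is a special case of the quadratic margin stated by Soltanalian and Mousavi~\cite[Theorem 3.2]{sm}, whose enumeration nevertheless runs over the chambers of an arrangement. Step~2 of Theorem~\ref{thm:few} is the classical fact, due to Hoffman and Kruskal, that a minimal face of a polyhedron is an affine space~\cite[Section 8.5]{schrijver}. Describing a linear classifier by a few tight margin constraints is the idea behind support vectors~\cite{bgv}, and Borgwardt~\cite{borgwardt} uses margins to compute a separating diagram for a given clustering. Our contribution is to use such constraints to search for the unknown optimal clustering, together with the scaling onto $L$ that lowers the exponent from $d^2+1$ to $d^2$.

\section{Conclusions}

The $O(n^{d^2})$ bound for positive semidefinite correlation clustering follows from two exchange arguments, one rescaling, and a basic fact about linear inequalities. The search uses very little about the optimum: it meets every clustering with at most $d+1$ clusters that cannot be improved by moving a single node. It would be interesting to know whether a stronger use of global optimality can give an exponent that is subquadratic in $d$.

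\end{document}
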